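# On the Variance of the Rao–Blackwellized Estimator of the KL Divergence Between Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback–Leibler (KL) divergence between two language models can be estimated by summing exact next-symbol divergences along a sampled string. The main theorem of Amini, Vieira and Cotterell (2025) asserts that this Rao–Blackwellized (RB) estimator is unbiased and never has larger variance than the Monte Carlo (MC) estimator. **The second assertion is false, as Re et al. (2026) observed, so the theorem cannot be proved at full strength.** In this paper, we give a short, self-contained proof of a corrected theorem. Unbiasedness holds in full. For one sample, the standard deviation of RB is at most twice that of MC plus $K+4\sqrt K$, where $K$ is the divergence. This requires no hypothesis beyond those of the original theorem. The factor $2$ and the coefficient of $K$ are optimal, and a term of order $\sqrt K$ is necessary. We also recover the original variance inequality when the models have the same support and their log-ratio varies by at most $1.9$.

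## 1 Introduction

Fine-tuning and distillation both require measuring how far a language model $p$ lies from a reference model $q$. The usual measure is

$$
K=\mathrm{KL}(p\,\|\,q)=\sum_{y\in\Sigma^*}p(y)\log\frac{p(y)}{q(y)}. \tag{1}
$$

The sum ranges over all strings, so in practice it is estimated by sampling. The MC estimator averages the log-ratios of strings drawn from $p$. Amini et al. (2025) replace each symbol's contribution to the log-ratio by its conditional mean given the preceding symbols. Their Theorem 2 states that, if MC has finite variance, the resulting RB estimator (i) is unbiased and (ii) has variance at most that of MC.

Part (i) is correct, and is equivalent to the chain rule of Malagutti et al. (2024, Theorem 2.2). Part (ii) was refuted by Re et al. (2026, App. C.2.4), using models on strings of length two. Those authors also give an exact covariance criterion for variance reduction, and a control-variate estimator that is no worse than MC at its optimal coefficient. Conditioning each summand on its own past is known in simulation as filtered Monte Carlo. Glasserman (1993) proves variance reduction for such estimators under positive-correlation hypotheses.

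In this paper, we ask what the original hypotheses do imply about the original estimator. We prove (i), and in place of (ii) we prove a variance bound that does not depend on string length or alphabet size (§3). The proof uses the log-sum and Cauchy–Schwarz inequalities and relies on none of the results just cited. We then show by examples that no term of the bound can be dropped (§4), and give a condition under which (ii) is true (§5). The failure of (ii) is not our discovery. To our knowledge, the corrected bound and its optimality are new.

## 2 Preliminaries

### 2.1 Language Models

Fix a finite alphabet $\Sigma$ and two **language models** $p$ and $q$, that is, probability distributions on $\Sigma^*$. Like Amini et al., we assume throughout that $K<\infty$. Write $x\preceq y$ if $x$ is a prefix of $y$, allowing both the empty string $\varepsilon$ and $y$ itself.

The **prefix probability** of $x$ is $\vec p(x)=\sum_{y\succeq x}p(y)$. The **next-symbol distribution** after $x$ is

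$$
\vec p(a\mid x)=\frac{\vec p(xa)}{\vec p(x)}\quad(a\in\Sigma),\qquad \vec p(\mathrm{EOS}\mid x)=\frac{p(x)}{\vec p(x)},
$$

and similarly for $q$. We only consider prefixes with $\vec p(x)>0$. For these prefixes, and for strings with $p(y)>0$, put

$$
f(y)=\log\frac{p(y)}{q(y)},\qquad \ell(x)=\log\frac{\vec p(x)}{\vec q(x)},\qquad k(x)=\mathrm{KL}\big(\vec p(\cdot\mid x)\,\|\,\vec q(\cdot\mid x)\big)\ge 0.
$$

All three are finite because $K<\infty$. Expectations are over $Y\sim p$. The variable $f(Y)$ has mean $K$ and is integrable, since $p\log(q/p)\le q$ bounds its negative part.

### 2.2 Monte Carlo KL Estimation

Given independent samples $Y^{(1)},\dots,Y^{(M)}$ from $p$, the **MC estimator** is

$$
\mu_{\mathrm{MC}}=\frac1M\sum_{m=1}^M f(Y^{(m)}).
$$

We write $\operatorname{sd}$ for standard deviation and set $\sigma=\operatorname{sd}[f(Y)]$, so that $\operatorname{sd}[\mu_{\mathrm{MC}}]=\sigma/\sqrt M$.

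### 2.3 The Log-Sum Inequality

Every set $B\subseteq\Sigma^*$ satisfies

$$
p(B)-q(B)\;\le\;p(B)\log\frac{p(B)}{q(B)}\;\le\;\sum_{y\in B}p(y)f(y), \tag{2}
$$

where a logarithmic term with zero $p$-mass counts as zero. The first inequality is $\log t\ge 1-1/t$. The second follows from Jensen's inequality for $-\log$, applied to $q(Y)/p(Y)$ conditionally on $Y\in B$.

## 3 Rao–Blackwellized Monte Carlo

The **RB estimator** is

$$
\mu_{\mathrm{RB}}=\frac1M\sum_{m=1}^M h(Y^{(m)}),\qquad h(y)=\sum_{x\preceq y}k(x). \tag{3}
$$

The sum includes the step at which EOS is drawn, as it does in the proofs of Amini et al. Without that step the estimator would be biased.

**Background.** For nonnegative adapted random variables $X_n$, a classical inequality says that

$$
\Big\|\sum_n\mathbb E[X_n\mid\mathcal F_{n-1}]\Big\|_2\le2\,\Big\|\sum_nX_n\Big\|_2
$$

(Burkholder et al., 1972; Garsia, 1973), and the constant is sharp (Wang, 1991). It does not apply here, because log-ratios take both signs. Step (2) below borrows the expansion of the square from its standard proof. Step (3) controls the negative log-ratios by a first-passage argument in the manner of Ville (1939).

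**Notation.** Set $s=\operatorname{sd}[h(Y)]$. Let $h_N$ be the sum defining $h$, restricted to $|x|<N$. Each $h_N$ is bounded because $\Sigma$ is finite, and $h_N\uparrow h$. We often omit the argument $Y$.

**Theorem 1.** *Let $K=\mathrm{KL}(p\,\|\,q)<\infty$. Then*

$$
\text{(i)}\qquad \mathbb E[\mu_{\mathrm{RB}}]=K\qquad\text{(unbiasedness)}.
$$

*If in addition $\operatorname{Var}[\mu_{\mathrm{MC}}]<\infty$, then*

$$
\text{(ii}'\text{)}\qquad \operatorname{sd}[\mu_{\mathrm{RB}}]\le 2\operatorname{sd}[\mu_{\mathrm{MC}}]+\frac{K+4\sqrt K}{\sqrt M}\qquad\text{(variance control)}.
$$

*Proof.* By independence, it suffices to treat $M=1$. There are three steps.

**(1) The Mean.** Add up the next-symbol log-ratios of $Y$ at its prefixes of length less than $N$. The sum telescopes to $f(Y)$ if $|Y|<N$, and to $\ell(Y_1\cdots Y_N)$ otherwise. The term at a prefix $x$ has conditional mean $k(x)$ given $x\preceq Y$. Hence

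$$
\mathbb E[h_N]=\sum_{|y|<N}p(y)f(y)+\sum_{|x|=N}\vec p(x)\ell(x).
$$

Applying Eq. (2) to the set of extensions of each $x$ of length $N$ gives

$$
\sum_{|y|\ge N}\big(p(y)-q(y)\big)\;\le\;\sum_{|x|=N}\vec p(x)\ell(x)\;\le\;\sum_{|y|\ge N}p(y)f(y).
$$

Both outer sums are tails of absolutely convergent series, so they tend to zero. Monotone convergence gives $\mathbb E[h]=K$, which is (i).

**(2) The Square.** Fix a prefix $x$. The continuation models $z\mapsto p(xz)/\vec p(x)$ and $z\mapsto q(xz)/\vec q(x)$ have the finite divergence

$$
K_x=\mathbb E[f(Y)-\ell(x)\mid x\preceq Y].
$$

Their next-symbol divergence after $z$ is $k(xz)$. Step (1), applied to them, therefore says that

$$
\mathbb E\Big[\sum_{x':\,x\preceq x'\preceq Y}k(x')\;\Big|\;x\preceq Y\Big]=K_x.
$$

Nonnegative numbers satisfy $(\sum_i a_i)^2\le2\sum_i a_i\sum_{j\ge i}a_j$. Apply this to $h_N$, extend each inner sum to the end of $Y$, and take expectations:

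$$
\mathbb E[h_N^2]\;\le\;2\sum_{|x|<N}\vec p(x)\,k(x)\,K_x\;=\;2\,\mathbb E\Big[\sum_{x\preceq Y,\ |x|<N}k(x)\big(f(Y)-\ell(x)\big)\Big]. \tag{4}
$$

**(3) Negative Log-Ratios.** Let $W$ be the smallest nonnegative number such that $-\ell(x)\le 2+W$ for all $x\preceq Y$. We claim that $\mathbb E[W^2]\le K$.

Fix $u\ge0$, and let $B$ be the set of strings having a prefix $x$ with $-\ell(x)>2+u$. Then $p(B)=\Pr[W>u]$. Suppose that $p(B)>0$. Partitioning $B$ by the shortest such prefix shows that $r=q(B)/p(B)\ge e^{2+u}$. Applying Eq. (2) to $B$ and to its complement gives

$$
K\;\ge\;-p(B)\log r+q(B)-p(B)\;=\;p(B)\,(r-1-\log r).
$$

The last factor increases for $r\ge1$, so it is at least $e^{2+u}-3-u\ge(e^2-3)e^u\ge2e^u$. Thus $\Pr[W>u]\le Ke^{-u}/2$, which also holds when $p(B)=0$. The claim follows:

$$
\mathbb E[W^2]=\int_0^\infty2u\Pr[W>u]\,du\le K.
$$

By Eq. (4), we have $\mathbb E[h_N^2]\le2\,\mathbb E[h_N(f+2+W)]$. Since $h_N$ is bounded, Cauchy–Schwarz yields $\|h_N\|_2\le2\|f+2+W\|_2<\infty$. So $h$ is square-integrable, and dominated convergence gives

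$$
s^2+K^2=\mathbb E[h^2]\le2\,\mathbb E[hf]+4K+2\,\mathbb E[hW].
$$

Again by Cauchy–Schwarz, $\mathbb E[hf]\le s\sigma+K^2$ and $\mathbb E[hW]\le(s+K)\sqrt K$. Therefore

$$
s^2\;\le\;2(\sigma+\sqrt K)\,s+K^2+2K\sqrt K+4K\;\le\;2(\sigma+\sqrt K)\,s+(K+2\sqrt K)^2.
$$

For nonnegative $a$ and $b$, the inequality $s^2\le as+b^2$ forces $s\le a+b$. Hence $s\le2\sigma+K+4\sqrt K$, which is (ii′). ∎

**Remarks.** Step (1) is the entire proof of unbiasedness. The original proof applies Fubini's theorem to the signed series of next-symbol log-ratios, which requires absolute summability in expectation. Step (1) needs neither this condition nor finite variance.

Theorem 1 also shows that RB has finite variance whenever MC does. Amini et al. use this fact in their passage to the limit, and Re et al. (2026, Proposition 2) assume both second moments to be finite.

## 4 Counterexamples and Optimality

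For completeness, we include a counterexample to (ii). Like that of Re et al. (2026), it uses strings of length two.

**Proposition 2.** *There are language models with $K<\infty$ such that $\operatorname{Var}[\mu_{\mathrm{MC}}]=0<\operatorname{Var}[\mu_{\mathrm{RB}}]$ for every $M$.*

*Proof.* Take $\Sigma=\{\mathtt a,\mathtt b\}$ and $0<\eta<1$, and define $p$ and $q$ as follows.

| $y$ | $\mathtt{aa}$ | $\mathtt{ab}$ | $\mathtt{ba}$ | $\mathtt{bb}$ |
|---|---|---|---|---|
| $p(y)$ | $(1-\eta)/2$ | $(1-\eta)/2$ | $\eta$ | $0$ |
| $(1+\eta)\,q(y)$ | $(1-\eta)/2$ | $(1-\eta)/2$ | $\eta$ | $\eta$ |

On the support of $p$, the function $f$ is constantly $\log(1+\eta)$. Moreover, $k(\mathtt a)=0$, $k(\mathtt b)=\log2$, and $k$ vanishes at prefixes of length two. Thus $h(Y)=k(\varepsilon)+\mathbf 1\{Y_1=\mathtt b\}\log 2$, and

$$
K=\log(1+\eta),\qquad \sigma=0,\qquad s=\sqrt{\eta(1-\eta)}\,\log2>0. \tag{5}
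$$

∎

The zero in the table is inessential. If $p$ is replaced by $(1-\delta)p+\delta q$, both variances are continuous at $\delta=0$. So (ii) also fails for models with the same support.

**Where the Original Proof Fails.** The lemma of Amini et al. on truncated estimators evaluates the $n$th summand on its own copy of the string. Each copy shares a prefix with one common sample. After applying Jensen's inequality, the proof treats the copies as independent and then replaces them all by a single string. These substitutions preserve the law of each summand, but they change the cross terms in the square of the sum.

**How Tight Is the Correction?** Each of the three terms in (ii′) is needed, and the first two have the best possible coefficients.

**Proposition 3.** *Suppose that constants $c_1,c_2,c_3$ satisfy*

$$
s\le c_1\sigma+c_2K+c_3\sqrt K
$$

*for all language models over two symbols with $K,\sigma<\infty$. Then $c_1\ge2$, $c_2\ge1$ and $c_3\ge\log2$.*

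*Proof.* See Appendix A.

## 5 Recovering Variance Reduction

Eq. (4) also yields the original inequality for models that are uniformly close. Liu et al. (2026, Lemma D.1) give a related second-moment bound under a bounded trajectory likelihood ratio.

**Proposition 4.** *Suppose that $p$ and $q$ have the same support and that $f$ takes its values in an interval of length $b>0$. Then*

$$
\operatorname{Var}[\mu_{\mathrm{RB}}]\le\frac{e^b-1-b}{4}\,\operatorname{Var}[\mu_{\mathrm{MC}}].
$$

*In particular, (ii) holds whenever $b\le1.9$.*

*Proof.* See Appendix B.

For example, (ii) holds for the reward-tilted model $p(y)\propto q(y)e^{R(y)/\beta}$ when the reward $R$ ranges over an interval of length at most $1.9\beta$.

## 6 Conclusion

The RB estimator is unbiased, but it can have positive variance even when MC is exact. One expansion of a square and one first-passage estimate show that its single-sample standard deviation never exceeds $2\sigma+K+4\sqrt K$. The same expansion restores variance reduction for uniformly close models.

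## Limitations

Statement (ii′) is weaker than (ii), as any true replacement implied by (ii) must be. We do not claim that the constant $4$ in Theorem 1 or the threshold $1.9$ in Proposition 4 is optimal. Our bounds concern the worst case and do not contradict the empirical gains reported by Amini et al. We do not treat their gradient estimator.

## Appendix A: Optimality of the Bound

*Proof of Proposition 3.* Letting $\eta\to0$ in Eq. (5) gives $K\to0$ and $s/\sqrt K\to\log2$, with $\sigma=0$. Hence $c_3\ge\log2$.

For the other two constants, fix $c>0$, $\lambda\ge1$ and $0<\rho<\lambda^{-2}$. Define the next-symbol distributions after $\mathtt a^n$ as follows.

| | $\mathtt a$ | EOS | $\mathtt b$ |
|---|---|---|---|
| $p$ | $\rho$ | $1-\rho$ | $0$ |
| $q$ | $\rho$ | $(1-\rho)e^{-c\lambda^n}$ | $(1-\rho)(1-e^{-c\lambda^n})$ |

After emitting $\mathtt b$, the model $q$ stops. Both models terminate almost surely. Under $p$, we have $Y=\mathtt a^T$ with $\Pr[T=n]=(1-\rho)\rho^n$, and

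$$
f(Y)=c\lambda^T,\qquad k(\mathtt a^n)=(1-\rho)c\lambda^n,\qquad K=\frac{c(1-\rho)}{1-\rho\lambda},\qquad \mathbb E[f^2]=\frac{c^2(1-\rho)}{1-\rho\lambda^2}.
$$

First take $\lambda=1$. Then $K=c$, $\sigma=0$ and $h=(1-\rho)K(T+1)$. Since $\operatorname{Var}[T]=\rho/(1-\rho)^2$, we get $s=K\sqrt\rho$. Letting $K\to\infty$ and then $\rho\to1$ shows that $c_2\ge1$.

Now take $\lambda>1$. Summing the geometric series gives

$$
h=\frac{1-\rho}{\lambda-1}\,(\lambda f-c),\qquad\text{so}\qquad s=\frac{(1-\rho)\lambda}{\lambda-1}\,\sigma.
$$

Let $\rho\uparrow\lambda^{-2}$ with $c$ and $\lambda$ fixed. Then $K$ stays bounded, $\sigma\to\infty$ and $s/\sigma\to1+1/\lambda$. Thus $c_1\ge1+1/\lambda$ for every $\lambda>1$, and so $c_1\ge2$. ∎

## Appendix B: Uniformly Close Models

*Proof of Proposition 4.* We use Hoeffding's (1963) lemma: if $Z$ has mean zero and lies in an interval of length $b$, then $\mathbb E[e^Z]\le e^{b^2/8}$.

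Condition on $x\preceq Y$ and put $Z=K_x+\ell(x)-f(Y)$. This variable has conditional mean zero and lies in an interval of length $b$. Because the supports agree,

$$
\mathbb E[e^Z\mid x\preceq Y]=e^{K_x}\sum_{y\succeq x}\frac{q(y)}{\vec q(x)}=e^{K_x}.
$$

Hence $K_x\le b^2/8$. The first inequality in Eq. (4) gives $\mathbb E[h_N^2]\le(b^2/4)\,\mathbb E[h_N]$, and letting $N\to\infty$ yields

$$
s^2\le\mathbb E[h^2]\le\frac{b^2}{4}K. \tag{6}
$$

Next take $x=\varepsilon$, so that $Z=K-f(Y)$ and $|Z|\le b$. The exponential series gives $e^Z\le1+Z+Z^2(e^b-1-b)/b^2$. Taking expectations,

$$
K\le e^K-1\le\frac{e^b-1-b}{b^2}\,\sigma^2. \tag{7}
$$

Combining Eqs. (6) and (7) and dividing by $M$ proves the bound. Finally, $e^b-1-b$ is increasing for $b>0$, and $e^{1.9}-2.9<4$. ∎
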